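# How much evidence turns epistemic independence into strong independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

If each of several epistemically independent components is conditioned on its own evidence, the posterior of their independent natural extension lies between the strong product and the independent natural extension of the separate posteriors. We determine how close to the strong product it can be brought. Suppose that each of $N$ components has an unobserved variable with $n$ values and an observed variable with at most $m$ values, and that all credal sets are positive and finitely generated. Let $\gamma$ be the excess of upper probabilities over the strong product that remains under the best model of the evidence, for the worst separate posteriors. We prove that

$$\ln\frac1{1-\gamma^2}=\Theta\!\left(\frac{N\ln^2 n}{\ln (nm)}\right)$$

for $N\geqslant2$, sufficiently large $n$ and $2\leqslant m\leqslant\exp(n^c)$, where $c>0$ is an absolute constant. For two components and any fixed accuracy, $n^{\Theta(\log n)}$ values of evidence are therefore sufficient and, in the worst case, necessary. They are necessary already for probability intervals.

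**Keywords.** credal networks, strong product, independent natural extension, conditioning, lower bounds

## 1. Introduction

Independent credal sets are usually combined in one of two ways. The strong product is generated by product distributions. The independent natural extension is the largest joint model in which observing some components does not change beliefs about the others [6, 11]. For a credal network with several connected components, these operations correspond to the strong extension and to the main natural extension of Bronevich and Rozenberg [5].

The analysis of d-separation in [5] reduces to the case of disconnected components, each containing observed and unobserved variables. Here the two products behave differently. The strong product commutes with conditioning [5, Proposition 5.5]. For the independent natural extension, Proposition 5.6 of [5] gives only

$$\mathbf p_1(X_1|\tilde z_1)\times_S\mathbf p_2(X_2|\tilde z_2)\ \subseteq\ \mathbf p(X_1,X_2|\tilde z_1,\tilde z_2)\ \subseteq\ \mathbf p_1(X_1|\tilde z_1)\times\mathbf p_2(X_2|\tilde z_2).\tag{1}$$

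This leaves three questions.

1. Can the second inclusion be replaced by an equality?
2. Can a suitable model of the evidence make the first inclusion almost an equality, whatever the separate posteriors are?
3. If so, how many values must the observed variables have?

We show that the first answer is no and the second is yes. Our main result, Theorem 3.1, answers the third question for large $n$, up to a constant factor in the exponent. Its harder half is a lower bound valid for all models of the evidence. For example, there is a system of probability intervals on $n$ points with the following property. If both separate posteriors equal this system and the observed variables have $n^{o(\log n)}$ values, then, for large $n$, some event has upper probability below $0.01$ in the left set of (1) and above $0.99$ in the middle set.

Strong independence has previously been characterized through stronger versions of epistemic requirements [7, 15] and through exchangeability [8]. Those results are qualitative. Our upper bound also uses exchangeability, and its proof adapts the entropy argument of Brandão and Harrow [3].

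Lower bounds of quasi-polynomial form are known for free games, under the exponential time hypothesis [1], and for semidefinite relaxations of separable quantum states [13]. They concern other models and lose factors in the exponent. We know of no earlier lower bound for question 3. Our proof borrows two ideas from complexity theory: the truncation of a likelihood ratio, known as pseudo-calibration [2], and the splitting of a measure into blockwise dense parts [12, 14]. The closest technical predecessor is the work of Kothari, Meka and Raghavendra [14]. We prove the versions of these tools that we need.

Section 2 recalls the two products, and Section 3 states the main theorem. The upper bound is proved in Section 4, and the lower bound in Sections 5 and 6.

## 2. Products of credal sets

All variables take finitely many values. As in [5], a *credal set* is the convex hull, denoted by $ch$, of finitely many strictly positive densities. It is conditioned by applying Bayes' rule to each member.

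The *strong product* of credal sets $\mathbf p_1,\dots,\mathbf p_N$ is

$$\mathbf p_1\times_S\dots\times_S\mathbf p_N=ch\{p_1\otimes\dots\otimes p_N\mid p_i\in\mathbf p_i\}.$$

Their *independent natural extension* $\mathbf p_1\times\dots\times\mathbf p_N$ consists of the joint densities under which the distribution of each component $i$, given any values of all the others, lies in $\mathbf p_i$. We use it in the following equivalent form.

**Section criterion.** A nonzero array is a positive multiple of a member of $\mathbf p_1\times\dots\times\mathbf p_N$ iff, for every $i$, each section obtained by fixing all components except the $i$-th is a nonnegative combination of members of $\mathbf p_i$.

**Remark 2.1.** The main natural extension of [5] consists of the densities under which each node, given all its non-descendants, is distributed according to its local credal set. Indeed, some consistent order lists all non-descendants before the node, and the constraints for the other orders follow by convexity. Hence the main natural extension of a disconnected network is the product $\times$ of those of its components.

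**Remark 2.2.** We do not use the general d-separation claim of [5], which fails for the main natural extension; compare [9, 10]. In a binary chain $x_1\to x_2\to x_3$, let the first two local models be precise and uniform, and let $p(x_3=1|x_2)\in[1/4,3/4]$. Every member has $p(x_1=1|x_2)=1/2$. The member in which $x_3$ copies $x_1$ with probability $3/4$ has $p(x_1=1|x_2,x_3=1)=3/4$. The inclusions (1) are not affected.

## 3. Refinements and their gap

Let $\mathcal X$ be a set with $n$ elements.

**Definition 3.1.** An *$m$-refinement* of a credal set $\mathbf a$ on $\mathcal X$ is a credal set $\mathbf p(X,Z)$, together with a value $\tilde z$, such that $Z$ has at most $m$ values and $\mathbf p(X|\tilde z)=\mathbf a$.

Take refinements $(\mathbf p_i,\tilde z_i)$ of $\mathbf a_i$, $i=1,\dots,N$. For an event $\Gamma\subseteq\mathcal X^N$, put

$$\overline P(\Gamma)=\max\{p(\Gamma|\tilde z_1,\dots,\tilde z_N)\mid p\in\mathbf p_1\times\dots\times\mathbf p_N\},$$

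$$\overline P_S(\Gamma)=\max\{p(\Gamma)\mid p\in\mathbf a_1\times_S\dots\times_S\mathbf a_N\}.$$

Product densities show that $\overline P\geqslant\overline P_S$.

**Definition 3.2.** The *gap* of the refinements is $\Delta=\max_\Gamma\big(\overline P(\Gamma)-\overline P_S(\Gamma)\big)$. We put

$$\gamma(N,n,m)=\sup_{\mathbf a_1,\dots,\mathbf a_N}\ \inf_{m\text{-refinements}}\Delta .$$

The next example shows that one binary observation can change the gap from nearly 1 to nearly 0.

**Example 3.1.** Let $q$ be prime, $\mathcal X=\mathbb F_q^2$ and $0<\eta<1$. To $y=(y',y'')$ assign the line $\ell_y=\{(x',x'')\mid x''+y''=x'y'\}$. Let $a_y$ be the mixture of the uniform densities on $\ell_y$ and on $\mathcal X$, with weights $1-\eta$ and $\eta$. Put $\mathbf a_1=\mathbf a_2=\mathbf a=ch\{a_y\}$ and $\Gamma=\{(x,y)\mid x\in\ell_y\}$.

The density $a_y(x)/n$ is symmetric in $x$ and $y$, so it lies in $\mathbf a\times\mathbf a$. It gives $\Gamma$ probability at least $1-\eta$. Distinct lines share at most one point, so a product of two lines contains at most $2q$ points of $\Gamma$. Thus $\overline P_S(\Gamma)\leqslant2/q+2\eta$. If $Z_1$ and $Z_2$ are constant, the second inclusion in (1) is an equality, and $\Delta\geqslant1-3\eta-2/q$.

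Now keep $Z_2$ constant, take $\tilde z_1=0$, and let $\mathbf p_1=ch\{p_w\mid w\in\mathcal X\}$, where

$$p_w(x,0)=\tfrac12a_w(x),\qquad p_w(x,1)=\tfrac12\big((1-\eta)1_{\{x=w\}}+\eta/n\big).$$

Every $p\in\mathbf p_1\times\mathbf a$ has the form $p(x,z,y)=\sum_w\kappa(w,y)p_w(x,z)$ for some density $\kappa$. Its posterior is $\sum_wa_w(x)\kappa(w,y)$. The density $\kappa'(w,y)=2p(w,1,y)$ is within $\eta$ of $\kappa$ in total variation, and its rows are multiples of members of $\mathbf a$. Therefore $\sum_wa_w(x)\kappa'(w,y)$ lies in $\mathbf a\times_S\mathbf a$, and $\Delta\leqslant\eta$.

Other credal sets need much larger observed variables. From now on $c=10^{-12}$, and $n_0$ is a sufficiently large absolute constant. We do not optimize constants.

**Theorem 3.1.** *Let $N\geqslant2$, $n\geqslant n_0$ and $2\leqslant m\leqslant\exp(n^c)$. Then $\gamma=\gamma(N,n,m)$ satisfies*

$$\frac c{18000}\cdot\frac{N\ln^2n}{\ln(nm)}\ \leqslant\ \ln\frac1{1-\gamma^2}\ \leqslant\ 2\cdot\frac{N\ln^2n}{\ln(nm)}.$$

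Solving for $m$ gives the following.

**Corollary 3.1.** *Let $N\geqslant2$, $n\geqslant n_0$, $0<\varepsilon\leqslant1/2$ and $N/\varepsilon^2\leqslant n^{c/2}$. The least $m$ with $\gamma(N,n,m)\leqslant\varepsilon$ satisfies $\ln m=\Theta(N\varepsilon^{-2}\ln^2n)$, with absolute constants.*

## 4. Refinements with a small gap

**Proposition 4.1.** *For all $n,m\geqslant2$, any credal sets $\mathbf a_1,\dots,\mathbf a_N$ on $\mathcal X$ have $m$-refinements whose gap satisfies $-\ln(1-\Delta^2)\leqslant2N\ln^2n/\ln(nm)$.*

*Proof.* Let $k\geqslant0$ be the largest integer with $n^k<m$. Then $k+1\geqslant\ln(nm)/(2\ln n)$. Let $Z_i$ range over $\{*\}\cup\mathcal X^k$, with $\tilde z_i=*$. For each extreme point $a$ of $\mathbf a_i$, put

$$p_a(x,*)=\tfrac12a(x),\qquad p_a(x,z_1,\dots,z_k)=\tfrac12a(x)a(z_1)\cdots a(z_k).$$

Then $\mathbf p_i=ch\{p_a\}$ is an $m$-refinement of $\mathbf a_i$.

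Take $p\in\mathbf p_1\times\dots\times\mathbf p_N$, and let $p^*$ be its posterior given $(*,\dots,*)$. Condition $p$ instead on the event that no $Z_i$ equals $*$, and write $(X_i,Z_i)=(V_{i0},\dots,V_{ik})$. Put $V_j=(V_{1j},\dots,V_{Nj})$ and $T_j=(V_0,\dots,V_{j-1})$. The section criterion gives three facts.

a) The distribution of the array $(V_{ij})$ is invariant under permutations within any one row.

b) Given any value of $T_j$, the distribution of $V_{ij}$ lies in $\mathbf a_i$. Indeed, given the other rows, row $i$ is a mixture of i.i.d. sequences with distributions in $\mathbf a_i$.

c) Each $V_j$ has distribution $p^*$. For $j=0$, apply the identity $p_a(x,*)=\sum_{z\neq*}p_a(x,z)$ in each component in turn. For the other $j$, use a).

Let $H$ denote Shannon entropy. Put $H_j=\sum_iH(V_{ij}|T_j)$ for $j\leqslant k$, and $H_{k+1}=0$. For $j<k$, the chain rule and a) give

$$H(V_j|T_j)\geqslant\sum_iH\big(V_{ij}\,|\,T_j,(V_{i'j})_{i'\neq i}\big)=\sum_iH\big(V_{i,j+1}\,|\,T_j,(V_{i'j})_{i'\neq i}\big)\geqslant H_{j+1}.$$

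Also $H(V_k|T_k)\geqslant H_{k+1}$. The $k+1$ numbers $H_j-H(V_j|T_j)$ therefore sum to at most $H_0\leqslant N\ln n$. Fix $j$ for which this number is at most $N\ln n/(k+1)$.

Let $p'$ be the average, over $T_j$, of the product of the conditional distributions of $V_{1j},\dots,V_{Nj}$. By b), $p'$ lies in the strong product. By c) and the joint convexity of relative entropy,

$$\mathrm{KL}(p^*\|p')\leqslant H_j-H(V_j|T_j)\leqslant\frac{2N\ln^2n}{\ln(nm)}.$$

The Bretagnolle–Huber inequality [4] states that $|p^*(\Gamma)-p'(\Gamma)|^2\leqslant1-\exp(-\mathrm{KL}(p^*\|p'))$ for every event $\Gamma$. The proposition follows. ∎

**Remark 4.1.** Under every member of $\mathbf p_i$, the observed event $Z_i=*$ is independent of $X_i$. The gap is reduced entirely by the constraints attached to values that were not observed.

## 5. Truncated products of random weights

This section shows that certain truncated products are almost nonnegative. Throughout it, $D\geqslant100$ is real, and $q,R,k$ are integers with

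$$q\geqslant D^{40},\qquad R\leqslant D,\qquad1\leqslant k\leqslant D.$$

We write $[q]=\{1,\dots,q\}$ and $x^\pm=\max(\pm x,0)$. For $s\in[q]^R$, its restriction to $J\subseteq[R]$ is $s_J$. We will use the inequality

$$\sum_{j\leqslant k}\binom Rjx^j\leqslant(1+Rx)^k,\qquad x\geqslant0.\tag{2}$$

**Definition 5.1.** A nonnegative measure $\mu$ on $[q]^R$ is *$k$-flat* if $\mu(s_J=\sigma)\leqslant q^{-|J|}$ for all $\sigma$ and all $J$ with $0\leqslant|J|\leqslant2k$. A probability measure $\pi$ is a *$k$-piece with fixed set $I$* if $|I|\leqslant k/2$, $s_I$ is constant on its support, and $\pi(s_J=\sigma)\leqslant q^{-|J|/2}$ whenever $J\cap I=\emptyset$ and $|J|\leqslant k$.

The first lemma is a version of the decompositions in [12, 14].

**Lemma 5.1.** *Every $k$-flat measure can be written as $\mu=\mu_0+\sum_\pi w_\pi\pi$, where the $\pi$ are $k$-pieces, $w_\pi\geqslant0$, $\sum w_\pi\leqslant1$, and $\mu_0\geqslant0$ has mass at most $q^{-k/4}$.*

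*Proof.* Suppose that the remaining measure $\mu'\leqslant\mu$ has mass $w>q^{-k/4}$. Among the sets $I$ with $|I|\leqslant2k$, choose a largest one for which $\mu'(s_I=\sigma)\geqslant wq^{-|I|/2}$ for some $\sigma$. The empty set qualifies. Flatness gives $q^{-|I|}\geqslant wq^{-|I|/2}$, so $|I|\leqslant k/2$. By maximality, $\mu'$ conditioned on $s_I=\sigma$ is a $k$-piece. Remove this part of $\mu'$ and repeat. Each step shrinks the support, so the process ends. ∎

Let $B=(B_{i\sigma})_{i\in[R],\sigma\in[q]}$ be an array of random variables, and let $\pi$ be a $k$-piece with fixed set $I$. Put

$$Y_j=\sum_{J\cap I=\emptyset,\ |J|=j}\ \sum_s\pi(s)\prod_{i\in J}(B_{is_i}-1),\qquad U_\pi=\sum_{1\leqslant j\leqslant k/2}Y_j .$$

**Lemma 5.2.** *Let the $B_{i\sigma}$ be i.i.d., with $|B_{i\sigma}|\leqslant D^5$ and $|\mathbb EB_{i\sigma}-1|\leqslant D^{-4}$. Then*

$$\mathbb E|Y_j|\leqslant(2D^{-3})^j\quad(j\leqslant k),\qquad\mathbb E(1+U_\pi)^-\leqslant(4D^{-3})^{2k}.$$

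*Proof.* Let $\|\cdot\|$ be the $L^{2k}$ norm, and let $\zeta_{i\sigma}=B_{i\sigma}-\mathbb EB_{i\sigma}$. These variables are independent, centered and bounded by $2D^5$. They can therefore be written as conditional expectations of independent unbiased signs multiplied by $2D^5$. The Jensen and Khintchine inequalities give

$$\Big\|\sum_\sigma d_\sigma\zeta_{i\sigma}\Big\|\leqslant2D^5\sqrt{2k}\,\Big(\sum_\sigma d_\sigma^2\Big)^{1/2}$$

for real $d_\sigma$. Apply this to one index $i$ at a time, conditionally on the others, and use the triangle inequality in $L^k$. For $J\cap I=\emptyset$ and $|J|\leqslant k$, we obtain

$$\Big\|\sum_s\pi(s)\prod_{i\in J}\zeta_{is_i}\Big\|\leqslant\big(2D^5\sqrt{2k}\big)^{|J|}\Big(\sum_\sigma\pi(s_J=\sigma)^2\Big)^{1/2}\leqslant\big(2D^5\sqrt{2k}\,q^{-1/4}\big)^{|J|}\leqslant D^{-4|J|}.$$

Expanding $B-1=\zeta+(\mathbb EB-1)$ and summing over at most $R^j$ sets gives $\|Y_j\|\leqslant(2D^{-3})^j$. Hence $\|U_\pi\|\leqslant4D^{-3}$. Finally, $(1+U_\pi)^-\leqslant|U_\pi|^{2k}$. ∎

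For a measure $\mu$ and an array $L$, define

$$F_k(\mu,L)=\sum_s\mu(s)\sum_{|J|\leqslant k}\ \prod_{i\in J}(L_{is_i}-1).$$

**Lemma 5.3.** *Let $\mu$ be $k$-flat. Let the $L_{i\sigma}\geqslant0$ be i.i.d., with $\mathbb EL_{i\sigma}=1$ and $\mathbb EL_{i\sigma}^2\leqslant D$. Then $\mathbb E\,F_k(\mu,L)^-\leqslant2D^{-k}$.*

*Proof.* Write $L=B+A$ entrywise, where $B=\min(L,D^5)$. Then $0\leqslant A\leqslant L^2/D^5$, so $\mathbb EA_{i\sigma}\leqslant D^{-4}$, and Lemma 5.2 applies to $B$. We first prove

$$\mathbb E\,F_k(\mu,B)^-\leqslant D^{-k}.\tag{3}$$

Split $\mu$ by Lemma 5.1. By (2),

$$|F_k(\mu_0,B)|\leqslant q^{-k/4}(1+D^6)^k\leqslant(2D^{-4})^k.$$

For a piece $\pi$ with fixed values $s_I$, we have

$$F_k(\pi,B)=(1+U_\pi)\prod_{i\in I}B_{is_i}+\sum_{k/2<j\leqslant k}Y_j\sum_{J\subseteq I,\ |J|\leqslant k-j}\ \prod_{i\in J}(B_{is_i}-1).$$

The variables with $i\in I$ are independent of all the $Y_j$. The first product is nonnegative and has mean at most 1. Each inner sum has expected absolute value at most $3^{|I|}$, because $\mathbb E|B_{i\sigma}-1|\leqslant2$. Consequently,

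$$\mathbb E\,F_k(\mu,B)^-\leqslant(2D^{-4})^k+(4D^{-3})^{2k}+2(6D^{-3})^{k/2}\leqslant D^{-k}.$$

This proves (3). It also holds for $k=0$, since $F_0\geqslant0$.

For $|J|\leqslant k$ and $\sigma\in[q]^J$, define $\mu_{J,\sigma}(\cdot)=q^{|J|}\mu(\sigma,\cdot)$ on the coordinates outside $J$. This measure is $(k-|J|)$-flat. Expanding $L-1=A+(B-1)$ gives

$$F_k(\mu,L)=\sum_{|J|\leqslant k}\ \sum_{\sigma\in[q]^J}q^{-|J|}\Big(\prod_{i\in J}A_{i\sigma_i}\Big)F_{k-|J|}(\mu_{J,\sigma},B).$$

In each term, the product is nonnegative and independent of the last factor. By (3),

$$\mathbb E\,F_k(\mu,L)^-\leqslant\sum_{j\leqslant k}(RD^{-4})^jD^{-(k-j)}\leqslant2D^{-k}.\qquad∎$$

## 6. Lower bounds for the gap

We fix the refinements first and then choose an event $\Gamma$ at random. A signed mixture of product densities will give $\Gamma$ a large weight. We show that a small correction makes this mixture satisfy the section criterion.

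Let $N=2$ until the final proof. Let $n\geqslant n_0$ and $D=n^{1/50}$, and choose a prime $q\in[D^{40},4D^{40}]$. Take integers $1\leqslant R,k\leqslant D$. Since $Rq\leqslant n$, we may regard $[R]\times[q]$ as a subset of $\mathcal X$.

Let $C\subseteq[q]^R$ be a set whose uniform distribution is $k$-flat. For $s\in C$, let $e_s$ be the uniform density on $\{(i,s_i)\mid i\in[R]\}$, and define the positive density

$$a_s(x)=(1-1/n)\,e_s(x)+1/n^2 .$$

Angle brackets denote averaging over independent uniform $s,t\in C$.

Take $0<\theta<\theta'\leqslant1$. Let $\Gamma$ contain each point of $\mathcal X^2$ independently with probability $\theta$. From now on $\mathbb E$ refers to this choice. The variables

$$\xi(x,y)=\frac{\theta'-\theta}{\theta(1-\theta)}\big(1_\Gamma(x,y)-\theta\big)$$

are independent and centered, satisfy $\xi\geqslant-1$, and have variance $v=(\theta'-\theta)^2/(\theta(1-\theta))$. We assume one of the following conditions:

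(I) $(1+v)^R\leqslant D$;

(II) $C=[q]^R$, and $\sum_{j\leqslant k}\binom RjK^j\leqslant D$ for a number $K$ that bounds both $v$ and $|\xi|$.

For a set of cells $E\subseteq[R]^2$, let $l(E)$ and $r(E)$ be the numbers of rows and columns that it meets. Let $\mathcal E$ be the family of sets with $l(E)\leqslant k$ and $r(E)\leqslant k$. Define

$$\chi_E(s,t)=\prod_{(i,j)\in E}\xi\big((i,s_i),(j,t_j)\big),\qquad W=\sum_{E\in\mathcal E}\chi_E .$$

We need two estimates. First, choosing the cells row by row and using (2) gives

$$\sum_{E\in\mathcal E,\ l(E)=l}v^{|E|}\leqslant\binom Rl(D-1)^l,\qquad\sum_{E\in\mathcal E}v^{|E|}\leqslant D^{2k}.\tag{4}$$

Under (I), these bounds hold even for the family of all $E$ with $l(E)\leqslant k$. Under (II), they hold with $K$ in place of $v$.

Second, $\chi_E(s,t)$ and $\chi_{E'}(s',t')$ are orthogonal unless they have the same factors. Hence, for a nonnegative measure $\mu$ of mass at most 1, a function $|h|\leqslant1$, any family $\mathcal F$ and any signs, all chosen independently of $\Gamma$,

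$$\mathbb E\Big(\sum_{E\in\mathcal F}\pm\sum_s\mu(s)\frac1{|C|}\sum_th(t)\chi_E(s,t)\Big)^2\leqslant\sum_{E\in\mathcal F}v^{|E|}\mu_E\tau_E.\tag{5}$$

Here $\mu_E$ is the largest atom of the marginal of $\mu$ on the rows of $E$, and $\tau_E$ is the largest atom of the marginal of a uniform $t\in C$ on the columns of $E$.

**Lemma 6.1.** *Assume (I) or (II). For each fixed $g:C\to[0,1]$ there is a function $\nu:C\to[0,\infty)$, depending on $\Gamma$, such that every fixed $h:C\to[-1,1]$ satisfies*

$$\mathbb E\,\big|\langle g(s)h(t)W(s,t)\rangle-\langle h(t)\nu(t)\rangle\big|\leqslant3D^{-k}.$$

*Proof.* The measure $\mu(s)=g(s)/|C|$ is $k$-flat. For fixed $t$, the variables

$$L_{i\sigma}(t)=\prod_{j\in[R]}\Big(1+\xi\big((i,\sigma),(j,t_j)\big)\Big)$$

are i.i.d. and nonnegative, with mean 1 and second moment $(1+v)^R$.

*Case (I).* Put $\nu(t)=F_k(\mu,L(t))^+$. By Lemma 5.3, replacing $\nu$ by $F_k$ causes an expected error of at most $2D^{-k}$. Moreover,

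$$F_k(\mu,L(t))=\sum_s\mu(s)\sum_{l(E)\leqslant k}\chi_E(s,t).$$

The sets in this sum that are not in $\mathcal E$ have $r(E)>k$, and so $\tau_E\leqslant q^{-k}$. By (4) and (5), their contribution has second moment at most $D^{2k}q^{-k}\leqslant D^{-38k}$. The claim follows.

*Case (II).* Put

$$B_{i\sigma}(t)=\sum_{|J|\leqslant k}\ \prod_{j\in J}\xi\big((i,\sigma),(j,t_j)\big).$$

For fixed $t$, these variables are i.i.d., with mean 1 and absolute value at most $D$. Split $\mu$ by Lemma 5.1, form $U_\pi(t)$ from $B(t)$, and define

$$\nu(t)=\sum_\pi w_\pi\,\big(1+U_\pi(t)\big)^+\prod_{i\in I}L_{is_i}(t),$$

where $I$ and $s_I$ are the fixed set and fixed values of $\pi$.

By (4), $|W|\leqslant D^{2k}$, so $\mu_0$ contributes at most $q^{-k/4}D^{2k}\leqslant D^{-8k}$. The product over $I$ has mean 1 and is independent of $U_\pi(t)$. By Lemma 5.2, omitting the positive part therefore causes an expected error of at most $(4D^{-3})^{2k}$.

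After this omission, the term of $\pi$ is $w_\pi\sum_s\pi(s)\sum_{E\in\mathcal E_\pi}\chi_E(s,t)$. Here $\mathcal E_\pi$ consists of the sets that meet at most $k/2$ rows outside $I$, each in at most $k$ cells.

Let $E$ belong to exactly one of $\mathcal E$ and $\mathcal E_\pi$, and let it meet $l'$ rows outside $I$. Then $l(E)\leqslant k$, and either $l'>k/2$ or $r(E)>k$. In both cases

$$\pi_E\tau_E\leqslant q^{-l'/2-r(E)}\leqslant q^{-k/4}q^{-r(E)/2}.$$

Every column of $E$ has at most $k$ cells. Choosing the cells column by column, we bound the right side of (5) by

$$q^{-k/4}(1+Dq^{-1/2})^R\leqslant2D^{-10k}.$$

The total expected error is at most $D^{-8k}+(4D^{-3})^{2k}+\sqrt2D^{-5k}\leqslant3D^{-k}$. ∎

**Proposition 6.1.** *Assume (I) or (II), and let $(nm)^5\leqslant D^k$. Let $\mathbf a$ be a credal set containing all $a_s$, $s\in C$. Then any two $m$-refinements of $\mathbf a$ satisfy*

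$$\mathbb E\,\overline P(\Gamma)\geqslant\theta'-D^{-2}.$$

*Consequently, if the random event has some property with probability at least $1-1/n$, then some event $\Gamma$ with this property has $\overline P(\Gamma)\geqslant\theta'-1/D$.*

*Proof.* Put $M=nm$. For each $s\in C$, choose a member of $\mathbf p_1$ with posterior $a_s$, and divide it by its probability of $\tilde z_1$. The resulting positive vector $\alpha_s$ satisfies $\alpha_s(x,\tilde z_1)=a_s(x)$. Define $\beta_t$ from $\mathbf p_2$ in the same way.

Among the $\alpha_s$, choose a basis of their span that has the largest volume, indexed by $C_1\subseteq C$. Choose $C_2$ likewise for the $\beta_t$. Both sets have at most $M$ elements. By Cramer's rule,

$$\alpha_s=\sum_{s'\in C_1}\varphi_{s'}(s)\alpha_{s'},\qquad\beta_t=\sum_{t'\in C_2}\psi_{t'}(t)\beta_{t'},$$

with all coefficients in $[-1,1]$. Put $\alpha=\sum_{s'\in C_1}\alpha_{s'}$ and $\beta=\sum_{t'\in C_2}\beta_{t'}$. None of these choices depends on $\Gamma$.

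For each value $u$ of $(X_1,Z_1)$, the function $g_u(s)=\alpha_s(u)/\alpha(u)$ takes values in $[0,1]$. Let $\nu_u$ be given by Lemma 6.1, and put

$$\delta_{ut'}=\langle g_u(s)\psi_{t'}(t)W(s,t)\rangle-\langle\psi_{t'}(t)\nu_u(t)\rangle .$$

The construction is symmetric, so we can define analogous errors with the two components exchanged. Let $\rho$ be the sum of the absolute values of all the errors. There are at most $2M^2$ of them, so $\mathbb E\rho\leqslant6M^2D^{-k}$.

Consider the array

$$Q=\langle W(s,t)\,\alpha_s\otimes\beta_t\rangle+\rho\,\alpha\otimes\beta .$$

Its section at $u$ satisfies

$$\frac{Q(u,\cdot)}{\alpha(u)}=\langle\nu_u(t)\beta_t\rangle+\sum_{t'\in C_2}(\delta_{ut'}+\rho)\beta_{t'},$$

which is a nonnegative combination of members of $\mathbf p_2$. The same argument applies to the sections in the other direction. Thus $Q$ is a nonnegative multiple of a member of $\mathbf p_1\times\mathbf p_2$.

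Let $Q_0(x,y)=Q(x,\tilde z_1,y,\tilde z_2)$, and let $|Q_0|$ be its total mass. Then

$$Q_0(\Gamma)\leqslant\overline P(\Gamma)\,|Q_0|\leqslant\overline P(\Gamma)+\big||Q_0|-1\big|.\tag{6}$$

The array $Q_0$ is the sum of $\langle W\,a_s\otimes a_t\rangle$ and a nonnegative array of mass at most $\rho M^2$. By (4) and (5),

$$\mathbb E(\langle W\rangle-1)^2\leqslant\sum_{l\geqslant1}(RD/q)^l\leqslant2D^{-38}.$$

Also $M^2\,\mathbb E\rho\leqslant6/M\leqslant6/n$. Hence $\mathbb E\big||Q_0|-1\big|\leqslant2D^{-19}$.

By orthogonality, $\mathbb E[W(s,t)1_\Gamma(x,y)]$ equals $\theta'$ if $e_s(x)e_t(y)>0$, and equals $\theta$ otherwise. Therefore

$$\mathbb E\,Q_0(\Gamma)\geqslant\theta+(\theta'-\theta)(1-1/n)^2\geqslant\theta'-2/n.$$

Taking expectations in (6) proves the first assertion. The second follows because $\overline P\leqslant1$ and $D^{-2}+1/n\leqslant1/D$. ∎

We apply the proposition twice. The first application gives a gap close to 1.

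**Theorem 6.1.** *Let $n\geqslant n_0$, $8\leqslant K\leqslant n^c$ and $R=\lceil3K\ln n\rceil$. Let $\mathbf a$ consist of all densities on $\mathcal X$ with*

$$1/n^2\leqslant p(x)\leqslant1/R\quad\text{for all }x.$$

*If $\ln(nm)\leqslant c\ln^2n/\ln K$, then for any two $m$-refinements of $\mathbf a$ there is an event $\Gamma$ with*

$$\overline P_S(\Gamma)\leqslant3/K,\qquad\overline P(\Gamma)\geqslant1-n^{-1/50}.$$

*Proof.* Take $C=[q]^R$, $\theta=1/K$, $\theta'=1$ and $k=\lfloor\ln n/(1000\ln K)\rfloor$. Then $\ln n/(2000\ln K)\leqslant k\leqslant R\leqslant D$, and every $a_s$ lies in $\mathbf a$. Here $\xi=K1_\Gamma-1$ and $v=K-1$. Condition (II) holds, since

$$\sum_{j\leqslant k}\binom RjK^j\leqslant\Big(\frac{eRK}k\Big)^k\leqslant(8000\,eK^2\ln K)^k\leqslant K^{8k}\leqslant D.$$

Also $k\ln D\geqslant10^{-5}\ln^2n/\ln K\geqslant5\ln(nm)$.

By the Chernoff bound, a given $R\times R$ rectangle in $\mathcal X^2$ contains more than $3R^2/K$ points of $\Gamma$ with probability at most $\exp(-R^2/K)\leqslant n^{-3R}$. There are at most $n^{2R}$ such rectangles, so with probability at least $1-1/n$ none of them does. Every member of $\mathbf a$ is a mixture of uniform densities on $R$-element sets. In that case, therefore, $\overline P_S(\Gamma)\leqslant3/K$. Apply Proposition 6.1. ∎

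The second application covers larger $m$, where the gap is small.

**Theorem 6.2.** *Let $n\geqslant n_0$ and $n^{-c}\leqslant\varepsilon\leqslant1/4$. There is a credal set $\mathbf a$ on $\mathcal X$ with the following property. If $\ln(nm)\leqslant c\,\varepsilon^{-2}\ln^2n$, then for any two $m$-refinements of $\mathbf a$ there is an event $\Gamma$ with*

$$\overline P_S(\Gamma)\leqslant\frac{1-\varepsilon}2,\qquad\overline P(\Gamma)\geqslant\frac{1+\varepsilon}2.\tag{7}$$

*Proof.* Take $\theta=\frac12-\varepsilon$, $\theta'=\frac12+\varepsilon$ and

$$R=\Big\lfloor\frac{\ln n}{1100\,\varepsilon^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\ln n}{10^9\varepsilon^2}\Big\rfloor .$$

For $n\geqslant n_0$, both numbers lie in $[1,D]$, and each is at least $0.9$ times its value before rounding.

Identify $[q]$ with $\mathbb F_q$. Let $C$ be the Reed–Solomon code formed by the values at $1,\dots,R$ of the polynomials of degree less than $2k$. Any set of at most $2k$ coordinates of a uniform codeword is uniformly distributed, and $|C|\leqslant n^{2k}$. Put $\mathbf a=ch\{a_s\mid s\in C\}$.

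We have $v=16\varepsilon^2/(1-4\varepsilon^2)\leqslant22\varepsilon^2$, so $(1+v)^R\leqslant n^{1/50}$ and (I) holds. Also $k\ln D\geqslant10^{-11}\varepsilon^{-2}\ln^2n\geqslant5\ln(nm)$.

For fixed $s$ and $t$, the number $(e_s\otimes e_t)(\Gamma)$ is an average of $R^2$ independent indicators with mean $\theta$. By Hoeffding's inequality, it exceeds $\theta+\varepsilon/4$ with probability at most $\exp(-R^2\varepsilon^2/8)\leqslant n^{-5k}$. There are at most $n^{4k}$ pairs $s,t$. Thus, with probability at least $1-1/n$,

$$\overline P_S(\Gamma)\leqslant\theta+\varepsilon/4+2/n\leqslant(1-\varepsilon)/2.$$

Since $1/D\leqslant\varepsilon/2$, Proposition 6.1 gives (7). ∎

*Proof of Theorem 3.1.* The upper bound is Proposition 4.1. For the lower bound, put $\lambda=\ln^2n/\ln(nm)$, so that $\ln^2n/(2n^c)\leqslant\lambda\leqslant\ln n$. We first find $\mathbf a$ and $\varepsilon$ such that any two $m$-refinements of $\mathbf a$ admit an event satisfying (7), and

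$$-\ln(1-\varepsilon^2)\geqslant c\lambda/80.\tag{8}$$

If $c\lambda<5$, use Theorem 6.2 with $\varepsilon^2=c\lambda/80$. If $c\lambda\geqslant5$, use Theorem 6.1 with $K=e^{c\lambda}>144$, and put $\varepsilon=1-6/K$. Then $1-\varepsilon^2\leqslant12/K\leqslant K^{-1/2}$. In both cases (7) and (8) hold.

Now take any $m$-refinements of $\mathbf a_1=\dots=\mathbf a_N=\mathbf a$. Let $b$ be the largest odd integer not exceeding $N/2$, so that $b\geqslant N/5$. Form $b$ disjoint pairs of components. For the $j$-th pair, choose an event $\Gamma_j$ satisfying (7) and a density attaining its posterior upper probability. The product of these densities with arbitrary members of the remaining components satisfies the section criterion.

Let $\Gamma$ be the event that a majority of the $\Gamma_j$ occur. Under the posterior just constructed, the $\Gamma_j$ are independent, with probabilities at least $(1+\varepsilon)/2$. Under any product of members of $\mathbf a$, they are independent, with probabilities at most $(1-\varepsilon)/2$. Hence

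$$\Delta\geqslant\Delta_0:=f\Big(\frac{1+\varepsilon}2\Big)-f\Big(\frac{1-\varepsilon}2\Big),\qquad f(x)=\Pr\big(\mathrm{Bin}(b,x)>b/2\big).$$

The refinements were arbitrary, so $\gamma\geqslant\Delta_0$. Put $y=-b\ln(1-\varepsilon^2)$. By (8), $y\geqslant cN\lambda/400$.

Suppose that $y\geqslant4$. The number $1-\Delta_0$ is the sum, over all outcomes of $b$ coin tosses, of the smaller of the two probabilities given by the success rates $(1\pm\varepsilon)/2$. Bounding each minimum by the geometric mean gives $1-\Delta_0\leqslant(1-\varepsilon^2)^{b/2}$. Thus $1-\Delta_0^2\leqslant2e^{-y/2}\leqslant e^{-y/4}$.

Suppose that $y<4$. For $|2x-1|\leqslant b^{-1/2}$, we have

$$f'(x)=b\binom{b-1}{(b-1)/2}\big(x(1-x)\big)^{(b-1)/2}\geqslant b\cdot\frac1{\sqrt{2b}}\cdot\frac12\geqslant\frac{\sqrt b}3 .$$

Hence $\Delta_0\geqslant\min(1,\varepsilon\sqrt b)/3$. Since $b\varepsilon^2=b(1-e^{-y/b})\geqslant y/5$, we get $\Delta_0^2\geqslant y/45$.

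In both cases $-\ln(1-\gamma^2)\geqslant y/45\geqslant cN\lambda/18000$. ∎

**Remark 6.1.** Proposition 6.1 uses only the number of states of each component and the linear map that takes $\alpha_s$ to $a_s$. Theorems 6.1 and 6.2 therefore remain true when the components contain further unobserved variables that are summed out, provided that $nm$ is replaced by a bound on the total number of states of each component.

## 7. Concluding Remarks

Without information about the observed variables, neither end of (1) can be moved. The right end is attained by constant evidence, and the left end is approached by Proposition 4.1. A bound on the number of their values does separate the posterior from the left end in the worst case. Theorem 3.1 measures this separation throughout its range, from gaps close to 1 down to polynomially small gaps. For instance, if each of two components has $d$ unobserved binary variables and $d$ is large, then $\Theta(d^2)$ observed binary variables per component are sufficient, and in the worst case necessary, to reach any fixed accuracy.

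The lower bounds are asymptotic, and the separating events are obtained by a random choice. The upper bound allows arbitrary joint credal sets within a component, as Proposition 5.6 of [5] does, and concerns one designated value of each observed variable. It remains open whether the same rate can be reached when each component must itself be the main natural extension of a network with binary nodes and bounded in-degree. It also remains open which intermediate credal sets in (1) occur exactly.
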